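# Single-level reformulations of the entry-exit gas market with market power for piecewise linear demand and exit fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grimm et al. (2025) reduce a four-level model of the European entry-exit gas market with a monopolistic seller to a single-level problem. They require linear demand, equal intercepts within each price group, and zero booking fees at the exits. We derive exact single-level reformulations for arbitrary continuous, strictly decreasing, piecewise linear demand, for which the seller's problem is in general nonconcave. For a bounded number of price groups, the reformulations have polynomial size if there are no exit fees or if the number of time periods is bounded. Any number of groups that satisfy the original assumptions may be added. For nodal pricing with linear demand, arbitrary exit fees can be handled at linear size. We also show that dropping equal intercepts alone makes the model $\Sigma_2^p$-hard with two periods, and that admitting exit fees alone makes it coNP-hard with one price group. Hence, unless $\mathrm{coNP}\subseteq\exists\mathbb R$, our conditions for polynomial size cannot be omitted.

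**Keywords** Multilevel optimization · Gas markets · Market power · Supermodularity · Computational complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 91B24

## 1 Introduction

In the European entry-exit system, a transmission system operator (TSO) offers capacity at the nodes of a gas network and charges fees for booking it. Traders then buy and sell within their bookings, and the TSO transports the resulting quantities. If the seller has market power, a quantitative analysis leads to a multilevel problem: the TSO anticipates the seller, who anticipates the buyers. General-purpose solvers can be applied to such a problem once it has been written on a single level.

Grimm, Grübel, Schmidt, Schwartz, Wiertz, and Zöttl [11, Lemma 3.2 and Problem (21)] achieve this under two assumptions:

- **(A1)** Inverse demand is linear, and in each period all buyers of a price group have the same intercept.
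- **(A2)** No booking fees are charged at the exits.

The seller's problem is then equivalent to a concave quadratic program (QP) and can be replaced by Karush–Kuhn–Tucker (KKT) conditions. Both assumptions are restrictive. Under a uniform gas price, which corresponds to the current market design, (A1) says that all buyers in the network have the same maximal willingness to pay. Assumption (A2) excludes the question of how to divide network costs between entries and exits.

We obtain exact reformulations without these assumptions. Their size depends on the number $r$ of *irregular* price groups; see Definition 2.2. The setting of [11] has $r=0$, and a uniform price always gives $r\le1$. For continuous, strictly decreasing, piecewise linear demand, Theorems 3.7, 4.1, and 4.2 give the following picture.

| Irregular groups | Periods | Exit fees | Result |
|---|---|---|---|
| none | arbitrary | as in Definition 2.2 | linear size |
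| bounded | arbitrary | none | polynomial size |
| bounded | bounded | allowed | polynomial size |
| arbitrary | two | none | $\Sigma_2^p$-hard |
| one | arbitrary | allowed | coNP-hard, even under (A1) |

The second row is the central one. There, the seller's profit can consist of exponentially many concave pieces, and KKT conditions do not imply optimality. We show that the best profit on a piece is a supermodular function of the index of that piece. Global optimality therefore has a short certificate, which we add to the constraints of the TSO.

Three strands of the literature are relevant. The first concerns multilevel models of the entry-exit system. The basic model is due to [12], and reformulations for perfectly competitive traders are given in [3, 15]. To our knowledge, [11] is the only earlier reformulation with a strategic seller. We reuse its concave description of revenue for regular groups.

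The second strand is submodular optimization. That partial optimization preserves supermodularity is due to Topkis [17]. Han, Gómez, and Pang [13] use this principle to reduce problems with indicator variables to submodular minimization, and our treatment of the concave pieces is in the same spirit. The certificate we use goes back to Edmonds [7] and Cunningham [5]; see Bach [1] for products of chains. In bilevel optimization, Zhou, Jiang, and Shen [19] derive cuts from supermodularity in the leader's variables. Here, supermodularity concerns the follower's own choices.

The third strand is complexity. Computing technical capacities is NP-hard [14], and validating a booking is coNP-hard [16]. These results concern the transport of all nominations within given capacities. In our hard instances, transport is trivial and the difficulty comes from the seller. Our first reduction follows the approach of [4] to bilevel knapsack problems. The use of hardness to exclude compact formulations is discussed in [18].

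Section 2 states the model, Sect. 3 derives the reformulations, and Sect. 4 proves the lower bounds. Section 5 concludes.

## 2 The four-level model with piecewise linear demand and exit fees

We use the model of [11] with shorter notation. The network is a weakly connected directed graph $(V,E)$ with entries $V_+$, exits $V_-$, and possibly inner nodes. The exits are partitioned into price groups $V_1,\dots,V_k$, and $T$ is a finite set of periods.

For $u\in V_+\cup V_-$, we denote the technical capacity by $K_u$, the booking fee by $f_u$, the booking by $B_u$, and the nominations by $q_{u,t}$. In period $t$, group $i$ pays the price $\pi_{i,t}\in\mathbb R$ and buys $Q_{i,t}=\sum_{u\in V_i}q_{u,t}$. We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. All data are rational, and $N$ is their encoding length.

### 2.1 Level (i): capacities and fees set by the TSO

An instance may include *fee rules*, which are equations of the form $f_u=0$ or $f_u=f_v$ for exits $u,v$. Assumption (A2) is one set of such rules. Given supply costs $c_u>0$, network costs $C\ge0$, and the transport costs $\varphi(q)$ of level (iv), the TSO solves

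$$
\begin{aligned}
\max\quad&\sum_{t\in T}\Big(\sum_{u\in V_-}\int_0^{q_{u,t}}P_{u,t}(s)\,ds-\sum_{u\in V_+}c_uq_{u,t}\Big)-\varphi(q)-C\\
\text{s.t.}\quad&K,f\ge0,\quad f\text{ obeys the fee rules},\quad\sum_{u\in V_+\cup V_-}f_uB_u=\varphi(q)+C,\\
&(B,q,\pi)\text{ solves (2)},\quad(p,\chi)\text{ solves (4)}.
\end{aligned}\tag{1}
$$

As in [11], ties at lower levels are broken in favor of the TSO. We allow $K_u=0$ at exits, which [11] excludes. Our reformulations are exact for each $(K,f)$ separately, so this difference is immaterial.

### 2.2 Level (ii): prices, bookings, and nominations of the seller

The seller solves

$$
\begin{aligned}
\max\quad&\Pi:=\sum_{t\in T}\Big(\sum_{i\in[k]}\pi_{i,t}Q_{i,t}-\sum_{u\in V_+}c_uq_{u,t}\Big)-\sum_{u\in V_+}f_uB_u\\
\text{s.t.}\quad&0\le q_{u,t}\le B_u\le K_u,\quad u\in V_+,\ t\in T,\\
&\sum_{u\in V_+}q_{u,t}=\sum_{i\in[k]}Q_{i,t},\quad t\in T,\\
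&(B_u,q_u)\text{ solves (3)},\quad u\in V_-.
\end{aligned}\tag{2}
$$

We denote the supremum of this problem by $\Pi^*(K,f)$.

### 2.3 Level (iii): bookings and nominations of the buyers

The buyer at $u\in V_i$ takes prices as given and solves

$$
\max\ \sum_{t\in T}\int_0^{q_{u,t}}\big(P_{u,t}(s)-\pi_{i,t}\big)\,ds-f_uB_u\quad\text{s.t.}\quad0\le q_{u,t}\le B_u\le K_u,\ t\in T.\tag{3}
$$

The following assumption holds throughout.

**Assumption 2.1** Each inverse demand function $P_{u,t}:[0,\infty)\to\mathbb R$ is continuous, strictly decreasing, and piecewise linear with finitely many pieces, and $P_{u,t}(0)>0$.

**Definition 2.2** Group $i$ is *regular* if $P_{u,t}(s)=a_{i,t}-b_{u,t}s$ for all $u\in V_i$ and $t\in T$, and one of the following holds:

- **(R1)** The fee rules force $f_u=0$ on $V_i$.
- **(R2)** The fee rules force a common fee on $V_i$, and on this group the slopes factor as $b_{u,t}=b_u\tau_t$ with $b_u,\tau_t>0$.

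The number of irregular groups is denoted by $r$.

A group consisting of one exit with linear demand satisfies (R2) without any fee rule. The factorization in (R2) also holds whenever slopes do not depend on time, as in the test instances of [11].

### 2.4 Level (iv): transport by the TSO

With pressures $p$, flows $\chi$, and constants $\Lambda_e,c_t^{\rm trans}>0$, the last level is

$$
\begin{aligned}
\varphi(q)=\min\quad&\sum_{t\in T}\sum_{(u,v)\in E}c_t^{\rm trans}\,|p_{u,t}^2-p_{v,t}^2|\\
\text{s.t.}\quad&\chi_{\cdot,t}\text{ is a flow with supplies and demands }q_{\cdot,t},\\
&p_{u,t}^2-p_{v,t}^2=\Lambda_e\chi_{e,t}|\chi_{e,t}|,\quad e=(u,v)\in E,\\
&\underline\chi_e\le\chi_{e,t}\le\overline\chi_e,\qquad\underline p_u\le p_{u,t}\le\overline p_u.
\end{aligned}\tag{4}
$$

The constraints apply in every period, and $0<\underline p_u\le\overline p_u\le\infty$.

## 3 Single-level reformulations

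An *exact reformulation* is an optimization problem with polynomial objective and finitely many polynomial constraints whose feasible set projects onto that of (1), with the same objective values. Binary variables are allowed, since they are described by $z(1-z)=0$.

### 3.1 Merging the two levels of the TSO

Levels (i) and (iv) can be merged as in [11, 12]. We recall the reason. If $(p,\chi)$ and $(p',\chi')$ are feasible for (4), then $\chi-\chi'$ is a circulation in each period. Circulations are orthogonal to potential differences, so

$$\sum_{e\in E}\Lambda_e(\chi_{e,t}-\chi'_{e,t})\big(\chi_{e,t}|\chi_{e,t}|-\chi'_{e,t}|\chi'_{e,t}|\big)=0.$$

This forces $\chi=\chi'$. Every feasible point of (4) is thus optimal, and $\varphi(q)=\sum_{t,e}c_t^{\rm trans}\Lambda_e\chi_{e,t}^2$.

### 3.2 Merging the levels of the seller and the buyers

Fix $(K,f)$. Let $d_{u,t}$ be the inverse of $P_{u,t}$, extended by zero for prices above $P_{u,t}(0)$. For $u\in V_i$, the marginal value of a booking is

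$$M_u(B)=\sum_{t\in T}\big(P_{u,t}(B)-\pi_{i,t}\big)^+.$$

**Lemma 3.1** *A point $(B_u,q_u)$ solves (3) if and only if $0\le B_u\le K_u$ and*

$$
\begin{gathered}
q_{u,t}=\min\{B_u,d_{u,t}(\pi_{i,t})\},\quad t\in T,\\
B_u\big(M_u(B_u)-f_u\big)\ge0,\qquad(K_u-B_u)\big(M_u(B_u)-f_u\big)\le0.
\end{gathered}\tag{5}
$$

*The optimal nominations $q_u(\pi_i)$ are unique and continuous in $\pi_i\in\mathbb R^T$, and $\max_tq_{u,t}$ is an optimal booking. Moreover, $(q_u(\pi_i)-q_u(\pi_i'))^\top(\pi_i-\pi_i')\le0$ for all $\pi_i,\pi_i'$.*

*Proof* For fixed $B_u$, the stated nominations are optimal and give the value $\int_0^{B_u}(M_u(s)-f_u)\,ds$. This is a concave and continuously differentiable function of $B_u$, which yields (5).

The objective of (3) is concave, and strictly so in $q_u$. Hence the nominations are unique, and compactness of the feasible set gives continuity. Lowering the booking to $\max_tq_{u,t}$ does not decrease the objective. The last claim follows by adding the optimality inequalities for $\pi_i$ and $\pi_i'$. ∎

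Without fees, the demand of group $i$ is $D_{i,t}(\pi)=\sum_{u\in V_i}\min\{K_u,d_{u,t}(\pi)\}$. For $0\le Q\le\sum_{u\in V_i}K_u$, define the revenue function

$$R_{i,t}(Q)=\max\{\pi Q: D_{i,t}(\pi)=Q\}.$$

Since $D_{i,t}$ is continuous, nonincreasing, and zero for large prices,

$$D_{i,t}(\pi)\ge Q\ \Longrightarrow\ \pi Q\le R_{i,t}(Q).\tag{6}$$

**Regular groups.** Part (a) of the next lemma is the idea of [11, Lemma 3.2]. Part (b) shows that, for regular groups, an exit fee acts exactly like a fee paid by the seller.

**Lemma 3.2** *Let group $i$ be regular, with common fee $\bar f_i$.*

*(a) The function $R_{i,t}$ is concave, and $R_{i,t}(Q)$ is the optimal value of the concave QP*

$$
\begin{aligned}
\max_{y,\pi}\quad&\sum_{u\in V_i}\Big(P_{u,t}(y_u)y_u-\big(P_{u,t}(y_u)-\pi\big)K_u\Big)\\
\text{s.t.}\quad&0\le y_u\le K_u,\quad P_{u,t}(y_u)\ge\pi\quad(u\in V_i),\qquad\sum_{u\in V_i}y_u=Q.
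\end{aligned}\tag{7}
$$

*(b) The largest revenue from selling the quantities $(Q_{i,t})_{t\in T}$ to the group is*
$$\sum_{t\in T}R_{i,t}(Q_{i,t})-\bar f_i\max_{t\in T}Q_{i,t}.$$

*Proof* (a) The objective equals $\pi Q-\sum_u(P_{u,t}(y_u)-\pi)(K_u-y_u)$, which is at most $\pi Q$. Feasibility implies $D_{i,t}(\pi)\ge Q$, so the value is at most $R_{i,t}(Q)$ by (6).

Conversely, $R_{i,t}(Q)$ is attained at some $\pi\le a_{i,t}$. Then $y_u=\min\{K_u,d_{u,t}(\pi)\}$ is feasible, and every product in the last sum vanishes. Concavity follows because $Q$ is a right-hand side of a concave program.

(b) Only (R2) needs a proof. Given prices, put $\xi_t=(a_{i,t}-\pi_{i,t})^+/\tau_t$. Let $\lambda\ge0$ be minimal with $\sum_t\tau_t(\xi_t-\lambda)^+\le\bar f_i$. Since $M_u(B)=\sum_t\tau_t(\xi_t-b_uB)^+$, the booking $\min\{K_u,\lambda/b_u\}$ is optimal, and

$$q_{u,t}=\min\big\{K_u,\ \min\{\xi_t,\lambda\}/b_u\big\}.$$

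This is the fee-free response to the prices $\pi'_t=a_{i,t}-\tau_t\min\{\xi_t,\lambda\}$. If $\lambda=0$, nothing is sold. Otherwise, $\sum_t\tau_t(\xi_t-\lambda)^+=\bar f_i$, and $Q_{i,t}$ is maximal in every period with $\xi_t>\lambda$. In both cases,

$$\sum_t\pi_{i,t}Q_{i,t}=\sum_t\pi'_tQ_{i,t}-\bar f_i\max_tQ_{i,t}.$$

Finally, every $\pi'$ with $\pi'_t\le a_{i,t}$ for all $t$ arises in this way. To obtain it, lower $\pi'_t$ by $\bar f_i$ in one period that maximizes $(a_{i,t}-\pi'_t)/\tau_t$. Then $\lambda$ equals this maximum. ∎

A regular group can thus be represented in the seller's problem by (7) for each period, together with one variable $\bar B_i\ge Q_{i,t}$, $t\in T$, that costs $\bar f_i\bar B_i$. We call this its *concave block*.

**Irregular groups without exit fees.** Suppose that (A2) holds. For $0\le Q\le\bar K:=\sum_{u\in V_-}K_u$, let

$$R_t(Q)=\max\Big\{\sum_iR_{i,t}(Q_i):\sum_iQ_i=Q\Big\}.$$

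An *arc list* for $R_t$ consists of numbers $0=s_{t,0}\le\dots\le s_{t,L}=\bar K$ and concave polynomials $\rho_{t,1},\dots,\rho_{t,L}$ of degree at most two such that

$$R_t(Q)=\max\{\rho_{t,l}(\theta): l\in[L],\ \theta\in[0,1],\ (1-\theta)s_{t,l-1}+\theta s_{t,l}=Q\}.$$

Jumps of $R_t$ and intervals of length zero are allowed. By repeating the last point, we can use the same $L\ge2$ for all $t$ and all $K$ whenever the lengths are uniformly bounded.

**Lemma 3.3** *For fixed $r$, arc lists can be computed from $K$ with a number of arithmetic operations, comparisons, and square roots that is polynomial in $N$.*

*Proof* First consider a single group $i$. For all $u\in V_i$, collect the values of $P_{u,t}$ at $0$, at $K_u$, and at its kinks. Sort them as $\pi^0\ge\dots\ge\pi^L$. The demand $D_{i,t}$ is affine between consecutive values and constant on either side of $[\pi^L,\pi^0]$. Hence

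$$s_{t,l}=D_{i,t}(\pi^l),\qquad\rho_{t,l}(\theta)=\big((1-\theta)\pi^{l-1}+\theta\pi^l\big)\big((1-\theta)s_{t,l-1}+\theta s_{t,l}\big)\tag{8}$$

is an arc list for $R_{i,t}$. Its leading coefficients $(\pi^l-\pi^{l-1})(s_{t,l}-s_{t,l-1})$ are nonpositive. This settles the case $k=1$.

In general, (8) expresses each $R_{i,t}$ as the maximum of $O(N)$ concave quadratic pieces on closed intervals, some of which may be points. For a regular group, $R_{i,t}$ is concave and upper semicontinuous, and thus continuous.

Select one piece for every irregular group, and keep the whole function for every regular group. There are $O(N)^r$ selections. For each of them, the best total revenue is a concave piecewise quadratic function of the total quantity. Its marginal revenue curve is the horizontal sum of the $k$ monotone polygonal marginal revenue curves, so it can be computed by sorting their breakpoints.

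Therefore, $R_t$ is the upper envelope of polynomially many concave quadratics on closed intervals. Sort all their endpoints and isolated pairwise intersections. Between two consecutive points, one quadratic is maximal throughout, and we take it as an arc on the closed interval. At the endpoints, this arc does not exceed $R_t$. Inserting each subdivision point as an arc of length zero, with its value under $R_t$, completes the list. ∎

Let $\bar c$ be the maximum of all $c_u$ and all $P_{u,t}(0)$. We give the seller a fictitious unlimited supply $e_t$ at unit cost $\bar c$, so that every choice of arcs is feasible. For $\ell\in[L]^T$, define

$$
\begin{aligned}
g(\ell)=\max\quad&\sum_{t\in T}\Big(\rho_{t,\ell_t}(\theta_t)-\sum_{u\in V_+}c_uq_{u,t}-\bar ce_t\Big)-\sum_{u\in V_+}f_uB_u\\
\text{s.t.}\quad&\sum_{u\in V_+}q_{u,t}+e_t=(1-\theta_t)s_{t,\ell_t-1}+\theta_ts_{t,\ell_t},\\
&0\le q_{u,t}\le B_u\le K_u,\quad e_t\ge0,\quad0\le\theta_t\le1.
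\end{aligned}\tag{9}
$$

This is a concave QP over a nonempty polytope. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

**Lemma 3.4** *Under (A2), we have $\Pi^*(K,f)=\max_\ell g(\ell)$. Moreover, $g$ is supermodular:*
$$g(\ell\vee\ell')+g(\ell\wedge\ell')\ge g(\ell)+g(\ell').$$

*Proof* Let $\Gamma(Q)$ be the least cost of booking and supplying the totals $Q=(Q_t)_{t\in T}$ when the fictitious supply is available. Then

$$\max_\ell g(\ell)=\max_Q\Big(\sum_tR_t(Q_t)-\Gamma(Q)\Big).$$

Without the fictitious supply, the right-hand side is $\Pi^*$. By (6), $R_t(\alpha Q_t)\ge\alpha R_t(Q_t)$ for $\alpha\in[0,1]$. Together with $R_t(Q_t)\le\bar cQ_t$, this gives $R_t(Q_t-e_t)\ge R_t(Q_t)-\bar ce_t$. So the fictitious supply can be removed without loss, which proves the first claim.

Next, we show that $\Gamma$ is submodular. Number the entries so that $c_1\le\dots\le c_n\le c_{n+1}:=\bar c$, and put $Y_j=B_1+\dots+B_j$. For given bookings, it is optimal to use the entries in this order. Thus $\Gamma(Q)$ is the minimum of

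$$\sum_{j=1}^nf_j(Y_j-Y_{j-1})+\sum_{t\in T}\Big(c_1Q_t+\sum_{j=1}^n(c_{j+1}-c_j)(Q_t-Y_j)^+\Big)$$

over $\{Y:Y_0=0,\ 0\le Y_j-Y_{j-1}\le K_j\}$. This set is closed under $\vee$ and $\wedge$. The expression is submodular in $(Q,Y)$, because each term is linear or a convex function of the difference of two variables. Taking minimizers $Y,Y'$ for $Q,Q'$ and inserting $Y\vee Y'$ and $Y\wedge Y'$ gives

$$\Gamma(Q\vee Q')+\Gamma(Q\wedge Q')\le\Gamma(Q)+\Gamma(Q').$$

Now let $Q,Q'$ be the totals of optimal solutions of (9) for $\ell,\ell'$. The arcs are ordered, so $\ell_t<\ell'_t$ implies $Q_t\le Q'_t$. The pairs $(\ell_t,Q_t)$ and $(\ell'_t,Q'_t)$ are therefore comparable in every period. Assign the larger pair, with its value of $\theta_t$, to $\ell\vee\ell'$, and the smaller one to $\ell\wedge\ell'$. The sum of the revenues is unchanged, and the totals become $Q\vee Q'$ and $Q\wedge Q'$. Hence the sum of the costs does not increase. ∎

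Put $J=|T|(L-1)$. A *path* $\sigma$ is a sequence $\ell^0,\dots,\ell^J$ from $\mathbf 1=(1,\dots,1)$ to $(L,\dots,L)$ in which every step raises one coordinate by one. Let $\Delta^\sigma_{t,j}$ be the change of $g$ in the step that raises coordinate $t$ to $j$. The next lemma is a form of the min-max theorem of Edmonds [7]; see also [1, 5]. We include a proof for completeness.

**Lemma 3.5** *Let $g:[L]^T\to\mathbb R$ be supermodular. Then $\Pi\ge\max g$ if and only if there are paths $\sigma_1,\dots,\sigma_J$ and weights $\mu_h\ge0$ with sum one such that*

$$\Pi\ge g(\mathbf 1)+\sum_{t\in T}\max_{l\in[L]}\sum_{j=2}^l\sum_{h=1}^J\mu_h\Delta^{\sigma_h}_{t,j}.\tag{10}$$

*Proof* Define the separable function $g^\sigma(\ell)=g(\mathbf 1)+\sum_t\sum_{j=2}^{\ell_t}\Delta^\sigma_{t,j}$. It agrees with $g$ on $\sigma$, and the right-hand side of (10) is $\max_\ell\sum_h\mu_hg^{\sigma_h}(\ell)$. For any $\ell$,

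$$g(\ell)-g(\mathbf 1)=\sum_{m=1}^J\big(g(\ell\wedge\ell^m)-g(\ell\wedge\ell^{m-1})\big).$$

Suppose step $m$ raises coordinate $t$ to $j$. If $j>\ell_t$, the $m$th term is zero. Otherwise, it is at most $\Delta^\sigma_{t,j}$, by supermodularity applied to $\ell\wedge\ell^m$ and $\ell^{m-1}$. Hence $g\le g^\sigma$, and (10) is sufficient.

For necessity, the minimax theorem gives

$$\min_\mu\max_\ell\sum_\sigma\mu_\sigma g^\sigma(\ell)=\max_\nu\min_\sigma\mathbb E_\nu[g^\sigma],$$

where $\mu$ and $\nu$ are probability distributions on paths and on $[L]^T$. By separability, $\mathbb E_\nu[g^\sigma]$ depends only on the marginals of $\nu$. We may thus assume that $\nu$ is obtained by applying all marginal quantile functions to one uniform random variable. Its support is then a chain and lies on some path $\sigma$. For this path, $\mathbb E_\nu[g^\sigma]=\mathbb E_\nu[g]\le\max g$.

Finally, the entries of each vector $\Delta^\sigma\in\mathbb R^J$ have the same sum. By Carathéodory's theorem, $J$ paths suffice. ∎

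**Irregular groups with exit fees.** Fees couple a buyer's demand across periods, so the functions $R_t$ no longer describe the revenue. We work in the space of prices instead.

**Lemma 3.6** *Suppose that $r|T|$ is bounded. From $(K,f)$, polynomially many arithmetic operations and comparisons suffice to compute a list of concave QPs whose largest optimal value is $\Pi^*(K,f)$. For $r=0$, the list consists of one QP with $O(|T||V|)$ variables and constraints.*

*Proof* Regular groups are represented by their concave blocks, which settles the case $r=0$. Otherwise, both $r$ and $|T|$ are bounded. Consider an irregular group $i$ and a buyer $u\in V_i$.

By Lemma 3.1, the booking $B=\max_tq_{u,t}$ equals $0$ or $K_u$, or it solves

$$\sum_{t\in A}\big(P_{u,t}(B)-\pi_{i,t}\big)=f_u$$

for the nonempty set $A=\{t:P_{u,t}(B)\ge\pi_{i,t}\}$. Fix $A$ and an interval on which all $P_{u,t}$, $t\in T$, are affine. The equation then determines $B$ as an affine function of $\pi_i$. Each $d_{u,t}$ is piecewise affine as well. Hence every $q_{u,t}(\pi_i)$ is a continuous selection from $O(2^{|T|}N)$ known affine functions.

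Form the arrangement in $\mathbb R^T$ of all hyperplanes on which two distinct such functions agree, over all buyers of the group. In bounded dimension, its open cells and a point in each can be listed with polynomially many operations [6]. On an open cell, distinct candidates never agree. By continuity and connectedness, each $q_{u,t}$ therefore equals a single candidate on the cell and on its closure. We identify this candidate by testing (5) at the listed point.

On each closed cell, $Q_i(\pi_i)$ is thus affine. By the last claim of Lemma 3.1, the symmetric part of its Jacobian is negative semidefinite. So the revenue $\pi_i^\top Q_i(\pi_i)$ is concave there. Restricting the prices of every irregular group to one closed cell turns (2) into a concave QP. There are polynomially many such choices, and together they cover all prices. ∎

### 3.3 The single-level problem

By Sect. 3.1 and Lemma 3.1, Problem (1) is equivalent to maximizing its objective subject to the explicit constraints of (1), (2), and (4), the conditions (5), and the optimal-value constraint

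$$\Pi\ge\Pi^*(K,f).\tag{11}$$

Everything except (11) can be written with polynomials. Indeed, piecewise linear functions and their integrals are polynomials in their argument and in positive parts of affine functions, and $y=x^+$ is equivalent to $y\ge0$, $y\ge x$, $y(y-x)=0$.

Under (A2), we replace (11) as follows. For $h\in[J]$, $m\in\{0,\dots,J\}$, and $2\le l\le L$, a binary variable $z^{h,m}_{t,l}$ indicates that coordinate $t$ of the $m$th point of path $h$ is at least $l$. Set $z^{h,m}_{t,1}=1$ and $z^{h,m}_{t,L+1}=0$. For all applicable indices, we impose

$$z^{h,m}_{t,l}\ge z^{h,m}_{t,l+1},\qquad z^{h,m}_{t,l}\ge z^{h,m-1}_{t,l},\qquad\sum_{t\in T}\sum_{l=2}^Lz^{h,m}_{t,l}=m,\tag{12a}$$

$$
\begin{gathered}
g^{h,m}\text{ is the objective value at a KKT point of a copy of (9)}\\
\text{whose arc in period }t\text{ is }\sum_{l=1}^L(z^{h,m}_{t,l}-z^{h,m}_{t,l+1})\,(s_{t,l-1},s_{t,l},\rho_{t,l}),
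\end{gathered}\tag{12b}
$$

$$\zeta_t\ge\sum_{j=2}^l\sum_{h,m=1}^J\mu_h\,(g^{h,m}-g^{h,m-1})(z^{h,m}_{t,j}-z^{h,m-1}_{t,j}),\quad l\in[L],\tag{12c}$$

$$\mu\ge0,\qquad\sum_{h=1}^J\mu_h=1,\qquad\Pi\ge g^{1,0}+\sum_{t\in T}\zeta_t.\tag{12d}$$

For several price groups and for exit fees, we also use the real-number Cook–Levin construction; see [2] and [9, proof of Theorem 2]. It applies to a program that reads the instance and a real vector, and that performs polynomially many arithmetic operations, comparisons, and square roots. The construction yields, in polynomial time, a system of quadratic constraints that is solvable in its auxiliary variables exactly for the vectors that the program accepts.

**Theorem 3.7** *Under Assumption 2.1, the four-level model has an exact single-level reformulation with the following properties.*

*(a) If $r=0$, it has $O(|T|(|V|+|E|))$ variables and constraints.*

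*(b) If $r$ is bounded and there are no exit fees, it can be constructed in time polynomial in $N$. For a uniform price, it is obtained explicitly by replacing (11) with (8) and (12).*

*(c) If $r|T|$ is bounded, it can be constructed in time polynomial in $N$ for arbitrary fee rules.*

*Proof* It remains to express (11).

(a) Add the KKT conditions of the single QP from Lemma 3.6, in new variables, and require that $\Pi$ be at least its objective value. This QP is feasible and bounded above, so it attains its maximum [10]. Its KKT conditions are necessary and sufficient.

(b) The solutions of (12a) are exactly the encodings of $J$ paths. Since (9) is a concave QP over a nonempty polytope, (12b) is solvable and forces $g^{h,m}$ to be the value of $g$ at the encoded point. Thus (12c) and (12d) express (10), which is equivalent to (11) by Lemmas 3.4 and 3.5. System (12) has $O(J^2(J+|T||V_+|))$ variables and constraints.

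The arc lists depend on the variables $K$. For $k=1$, they are given by (8), where the sorting is modeled by a binary permutation matrix and the inequalities $\pi^{l-1}\ge\pi^l$. For $k>1$, apply the Cook–Levin construction to the program that compares a proposed arc list with the one computed in Lemma 3.3.

(c) Each QP in Lemma 3.6 is bounded above, since revenue is at most $\bar c|T|\bar K$. It is therefore infeasible or attains its maximum [10]. Consequently, (11) holds if and only if each QP has either a Farkas certificate of infeasibility or a KKT point with value at most $\Pi$. Apply the Cook–Levin construction to the program that computes the list and checks such certificates.

Every instance satisfies (c) for some bound, so an exact reformulation always exists. ∎

Part (a) contains the setting of [11]. It also covers nodal pricing with linear demand and arbitrary exit fees.

## 4 Complexity results

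We now show that neither (A1) nor (A2) can be dropped at polynomial cost without a further restriction. Both constructions use a tree with a single entry, whose supply cost is $1$. We set $C=0$ and $c_t^{\rm trans}=1$, and we use the pressure bounds $[1,\infty)$. Balanced nominations are then transportable exactly if the induced flows respect the flow bounds. By *margin* we mean revenue minus supply cost.

### 4.1 Unequal intercepts

**Theorem 4.1** *It is $\Sigma_2^p$-hard to decide whether (1) has a feasible point with welfare at least a given number. This holds for linear demand, two periods, price groups of at most two exits, and no exit fees.*

*Proof* Let $\omega_1,\dots,\omega_n$ be positive integers with sum $W$, and let $\mathcal S$ be the set of their subset sums. It is $\Sigma_2^p$-hard to decide whether a given interval $[\underline S,\overline S]$ of positive integers contains an integer outside $\mathcal S$ [8]; see also [4]. After removing trivial cases, we may assume $1\le\underline S\le\overline S<W$.

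*Construction.* Put $F=2W+1$, $\varepsilon=1/(4W^2)$, and $Z=100W^2$. An arc with flow fixed to $F$ leads from the entry to an inner node. From there, one arc leads to each of the following exits.

| Exit | Flow bounds | $P_{u,1}(s)-1$ | $P_{u,2}(s)-1$ |
|---|---|---|---|
| $\mathsf H_j$, $j\in[n]$ | $[\omega_j,\omega_j]$ | $2-s/\omega_j$ | $8-s/\omega_j$ |
| $\mathsf L_j$, $j\in[n]$ | $[0,\omega_j]$ | $2-s/\omega_j$ | $5-s/\omega_j$ |
| $\mathsf D$ | $[1,W]$ | $2-s$ | $1-\varepsilon s$ |
| $\mathsf A$ | $[0,W+1-\underline S]$ | $-s$ | $Z-s$ |

The groups are $\{\mathsf H_j,\mathsf L_j\}$, $\{\mathsf D\}$, and $\{\mathsf A\}$. We set $\Lambda_e=1/(4F^2)$, so that $\varphi\le1$. Below, $q_{\mathsf A}$ and $q_{\mathsf D}$ denote nominations in period 2.

At a feasible point, $2F\le6W$ units are sold. Apart from the constant $Z$, the integrands $P_{u,t}-1$ have absolute value at most $8W$. Welfare therefore differs from $Zq_{\mathsf A}$ by at most $49W^2$. We use the threshold

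$$\Theta=Z(W+1-\overline S)-49W^2.$$

Suppose that $\mathsf H_j$ and $\mathsf L_j$ both have capacity $\omega_j$ and together buy $\omega_j+y_j=\omega_jz$ in period 2. The best margin from this group is

$$
\begin{aligned}
\omega_jz(8-z)&=7\omega_j+y_j-\omega_j(1-z)(6-z),&&0\le z\le1,\\
\omega_jz(6-z)&=7\omega_j+y_j-\omega_j(2-z)(3-z),&&1<z\le2.
\end{aligned}
$$

It is at most $7\omega_j+y_j-\operatorname{dist}(y_j,\{0,\omega_j\})$. With $y=\sum_jy_j$, the margin in period 2 is thus at most

$$7W+y+q_{\mathsf D}-\operatorname{dist}(y,\mathcal S)-\varepsilon q_{\mathsf D}^2+q_{\mathsf A}(Z-q_{\mathsf A}).\tag{13}$$

This bound is attainable if $y_j\in\{0,\omega_j\}$ for all $j$.

*From a missing integer to a feasible point.* Let $S\in[\underline S,\overline S]$ be an integer outside $\mathcal S$. Let $s$ be the largest subset sum below $S$, and put $\kappa=S-s\in[1,W]$. The TSO offers capacity $F$ at the entry, $\omega_j$ at $\mathsf H_j$ and $\mathsf L_j$, $W$ at $\mathsf D$, and $K_{\mathsf A}=W+1-S$ at $\mathsf A$.

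Consider the following plan, in which the seller books $F$ and charges the best prices for the stated quantities.

- In period 1, it sells $\omega_j$ to each of $\mathsf H_j$ and $\mathsf L_j$, one unit to $\mathsf D$, and nothing to $\mathsf A$. This maximizes the margin of every group.
- In period 2, it chooses $y_j\in\{0,\omega_j\}$ with $y=s$, as well as $q_{\mathsf D}=\kappa$ and $q_{\mathsf A}=K_{\mathsf A}$.

The flow bounds hold, and welfare is at least $\Theta$. The entry fee $\varphi/F\le1/2$ balances the budget. It remains to show that the plan is optimal for the seller.

Take any other plan, and let its sales in period 2 be $F-\delta$. Put $\alpha=K_{\mathsf A}-q_{\mathsf A}$ and $e=\alpha+\delta+\operatorname{dist}(y,\mathcal S)$. Then $\alpha,\delta\ge0$ and $y+q_{\mathsf D}=S+\alpha-\delta$. The plan saves at most $\delta/2$ in fees, and it loses at least $3\alpha$ at $\mathsf A$ because $Z-2W\ge3$. By (13), its gain over the proposed plan is at most

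$$\varepsilon(\kappa^2-q_{\mathsf D}^2)-e/2.$$

If $e\ge1/2$, this is nonpositive since $\varepsilon\kappa^2\le1/4$. If $e<1/2$, let $s'\in\mathcal S$ be nearest to $y$. Then $|S-s'-q_{\mathsf D}|\le e$, so the integer $s'$ is at most $S$ and hence at most $s$. It follows that $\kappa\le q_{\mathsf D}+e$ and $\varepsilon(\kappa^2-q_{\mathsf D}^2)\le2\varepsilon We\le e/2$. The proposed plan is therefore optimal.

*From a feasible point to a missing integer.* Take a feasible point with welfare at least $\Theta$. Then $q_{\mathsf A}>W-\overline S$, so

$$S:=y+q_{\mathsf D}=W+1-q_{\mathsf A}\in[\underline S,\overline S+1).$$

In period 1, an optimal seller sells nothing to $\mathsf A$ and at most one unit to $\mathsf D$, since reducing larger sales would raise its profit. The flow bounds then force $q_{\mathsf H_j,1}=q_{\mathsf L_j,1}=\omega_j$. The capacities of these exits are thus at least $\omega_j$.

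Their nominations in period 2 are at most $\omega_j$, so they would be the same under capacities exactly $\omega_j$. Hence (13) bounds the realized margin. As $q_{\mathsf D}\ge1$, this margin is at most $7W+S-\varepsilon+q_{\mathsf A}(Z-q_{\mathsf A})$.

Suppose that $\lfloor S\rfloor\in\mathcal S$. The seller could then choose $y_j\in\{0,\omega_j\}$ with $y=\lfloor S\rfloor$ and sell $S-\lfloor S\rfloor<1$ to $\mathsf D$, leaving total sales unchanged. By (6), capacities above $\omega_j$ do not lower the attainable revenue. The new margin is therefore at least the value of (13) for these quantities, which is strictly larger than before. This contradicts optimality, so $\lfloor S\rfloor\notin\mathcal S$. ∎

### 4.2 Exit fees

**Theorem 4.2** *Without fee rules, it is coNP-hard to decide whether (1) is feasible. This holds under (A1), for a uniform price and a network with one entry and three exits.*

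*Proof* Consider an instance of the NP-complete Subset Sum problem, with positive integers $\omega_1,\dots,\omega_{n-1}$ of sum $W$ and a target $\Omega\in[W]$. We construct a model that is feasible exactly if this instance has no solution.

*Construction.* Put $\gamma=1/(24W)$, $\eta=\gamma/(8n)$, and $Z=8n/\eta$. Define

$$w_{1,t}=-w_{2,t}=2\gamma\omega_t\quad(t<n),\qquad w_{1,n}=\gamma(1-2\Omega),\qquad w_{2,n}=\gamma(1+2\Omega).$$

For every nonempty $S\subseteq[n]$,

$$\min_{j=1,2}\sum_{t\in S}w_{j,t}\ \begin{cases}=\gamma,&\text{if }n\in S\text{ and }\sum_{t\in S\setminus\{n\}}\omega_t=\Omega,\\ \le-\gamma,&\text{otherwise.}\end{cases}\tag{14}$$

For $t\in[n]$, set $v_{0,t}=0$ and $v_{j,t}=1-w_{j,t}\in[7/8,9/8]$ for $j=1,2$. Let $\bar v_u=\sum_{t=1}^nv_{u,t}$.

The exits are $u=0,1,2$. They are joined to the entry by arcs whose flows are fixed to $m_0=1-2\eta$ and $m_1=m_2=\eta$. A common value of $\Lambda_e$ is chosen such that $\varphi=\sum_um_u\bar v_u$. The periods are $0,\dots,n$, and

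$$P_{u,0}(s)-1=Z+1-\frac{s}{m_u},\qquad P_{u,t}(s)-1=4-(4-v_{u,t})\frac{s}{m_u},\quad t\in[n].$$

These functions satisfy (A1). We write $x_t$ for the price in period $t$ minus $1$.

*If there is no solution, the model is feasible.* The TSO sets capacity $1$ and fee $0$ at the entry, and $K_u=m_u$ and $f_u=\bar v_u$ at the exits. For $x_0=Z$ and $x_1=\dots=x_n=0$, every buyer books $m_u$ and always nominates it, by (5). The budget is balanced, and the profit is $Z$. We show that no prices yield more.

Fix any $x$, and let $\beta_um_u$ be optimal bookings. Put

$$\beta=\sum_um_u\beta_u,\qquad h=(Z-x_0)^++\sum_{t=1}^n(-x_t)^+.$$

We bound the margins period by period.

- In period 0 if $x_0\le Z$, and in a period $t\ge1$ if $x_t\le0$, every buyer nominates its booking. The margin is $x_t\beta$.
- If $x_0>Z$, buyer $u$ nominates $m_uy$ in period 0 for some $y\le\beta_u$. Then $x_0y\le(Z+1-y)y\le Z\beta_u+1-\beta_u$.
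- If $t\ge1$ and $x_t>0$, the margin is at most $\psi(x_t)$, where $\psi(x)=\min\{x,\ x(1-x/4)^++8\eta\}$. Indeed, total sales are at most $1$, and buyers 1 and 2 contribute at most $4\eta$ each.

Altogether,

$$\Pi\le Z\beta+(1-\beta)-h\beta+\sum_{t=1}^n\psi(x_t^+).\tag{15}$$

Let $A_j=\sum_{t=1}^n\min\{x_t^+,v_{j,t}\}\le2n$ and $S=\{t\in[n]:x_t>9/8\}$. For $t\notin S$, we have $\psi(x_t^+)\le207/256+8\eta\le7/8$, and hence $\psi(x_t^+)\le\min\{x_t^+,v_{j,t}\}$ for $j=1,2$. For $t\in S$, we have $\psi(x_t)\le1+8\eta=v_{j,t}+w_{j,t}+8\eta$. Since $8\eta n=\gamma$, (14) gives some $j\in\{1,2\}$ with

$$\sum_{t=1}^n\psi(x_t^+)\le A_j.$$

This also holds if $S$ is empty.

Next, $M_j(m_j)=h+\bar v_j-A_j$ and $M_j(\beta_jm_j)\le M_j(m_j)+5n(1-\beta_j)$. If $\beta_j>0$, condition (5) therefore yields $A_j-h\le5n(1-\beta_j)$. For $\beta_j=0$, this inequality is trivial. Using $1-\beta\ge\eta(1-\beta_j)$, we obtain

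$$A_j-h\beta=\beta(A_j-h)+(1-\beta)A_j\le\frac{7n}{\eta}(1-\beta).$$

By (15), $\Pi-Z\le(1-\beta)(1+7n/\eta-Z)\le0$, as required.

*If there is a solution, the model is infeasible.* Suppose there is a feasible point, with prices $1+x^*_t$ and entry fee $f_+$. Buyer $u$ nominates $m_u$ in every period, so $x_0^*\le Z$ and $x_t^*\le0$ for $t\in[n]$. Put $h^*=Z-\sum_{t=0}^nx_t^*\ge0$. The profit is at most $Z-h^*-f_+$. Since $m_u$ is an optimal booking, (5) gives

$$f_u\le h^*+\bar v_u,\quad\text{with equality if }K_u>m_u.\tag{16}$$

Take $S$ as in the first case of (14), and let $H=\max_{j=1,2}\sum_{t\in S}v_{j,t}=|S|-\gamma$. For $h\in[h^*,h^*+H]$, consider the prices given by $x_0=Z-h$, $x_t=2$ for $t\in S$, and $x_t=0$ otherwise. At these prices, buyer $u$ has unconstrained demand $m_u(1+h)$ in period 0, and

$$M_u(m_u)=h+\bar v_u-\sum_{t\in S}v_{u,t}.$$

By (16), every buyer has an optimal booking of at most $m_u$ if $h=h^*$, and one of at least $m_u$ if $h=h^*+H$. By continuity of the nominations, there is an $h$ for which sales in period 0 equal $1$. Fix this $h$.

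If $K_u>m_u$, then $M_u(m_u(1+h))\le\bar v_u\le f_u$. So every buyer has an optimal booking of at most $m_u(1+h)$ and uses it fully in period 0. Sales are therefore at most $1$ in all periods, and the seller can serve them with a booking of $1$.

Finally, $M_0(m_0)=h\ge f_0$, so buyer 0 has an optimal booking of at least $m_0$. It buys $m_0/2$ in every period of $S$. All other margins in periods $t\ge1$ are nonnegative. The new profit is thus at least

$$Z-h^*-H-f_++m_0|S|=Z-h^*-f_++\gamma-2\eta|S|>Z-h^*-f_+.$$

This contradicts the optimality of the seller's decision. ∎

### 4.3 Consequences for reformulations

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial constraints; see [9]. The inclusion $\mathrm{coNP}\subseteq\exists\mathbb R$ is, to our knowledge, neither proved nor refuted, so the following statement is conditional.

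**Corollary 4.3** *Suppose that $\mathrm{coNP}\not\subseteq\exists\mathbb R$, and fix constants $r_0\ge1$ and $T_0\ge2$. Consider the class of all instances that satisfy Assumption 2.1 and a given selection of the three restrictions "$r\le r_0$", "$|T|\le T_0$", and "no exit fees". Exact reformulations for this class can be constructed in polynomial time if and only if the selection contains the first restriction and at least one of the other two.*

*Proof* Sufficiency is Theorem 3.7. Every other class contains the instances of Theorem 4.1 or those of Theorem 4.2. A polynomial-time construction would place the corresponding decision problem in $\exists\mathbb R$, and both problems are coNP-hard. ∎

## 5 Conclusion

Concavity of the seller's problem is not necessary for a compact single-level reformulation of the entry-exit market with a monopolist. Under a uniform price and without exit fees, the supermodular structure of the seller's profit gives an explicit reformulation of polynomial size for all demand functions in Assumption 2.1. Exit fees can be included at linear size if all groups are regular, and at polynomial size if the numbers of irregular groups and periods are bounded. Corollary 4.3 shows that these conditions for polynomial size cannot be omitted unless $\mathrm{coNP}\subseteq\exists\mathbb R$.

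As in [11], the single-level problems are nonconvex. For $r\ge1$, they are also much larger than the problem in [11], and we have not tested them numerically. Using fewer than $J$ paths in (12) still yields only feasible points of the four-level model, which may be a useful starting point for computations.
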